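# A Short Proof That Deflated Gauss–Newton Iterates Avoid Converging to Deflated Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Bloor Riley, Webb and Baker that the "good" deflated Gauss–Newton method cannot converge to a deflated point. The proof inspects only the steps that increase the deflation operator. It needs no classification of the tail of the iteration, no convergence theorem for the Gauss–Newton method, and no Lipschitz condition. The same argument treats the "bad" method, provided that the deflated point is stationary or that the logarithmic gradient of the deflation operator blows up there. An example shows that this proviso cannot be dropped.

**AMS subject classifications.** 90C53, 65K05, 65K10, 90C26

**Key words.** Gauss–Newton method, deflation, nonlinear least squares, quasiconcavity

## 1. Introduction

An algorithm that searches for several local minima should not return to one it has already found. Deflation tries to prevent this by modifying the iteration with a function that has a pole at each known solution. This note gives a short proof that the device works for nonlinear least squares problems.

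Wilkinson studied deflation for polynomials in 1963 [8], and in 1971 Brown and Gearhart carried it over to nonlinear systems [3]. In 2015 Farrell, Birkisson and Funke made it more reliable by adding a shift to the deflation operator [4]. Papadopoulos, Farrell and Surowiec later applied it to first order optimality conditions [7].

In 2024 Bloor Riley, Webb and Baker built deflation into the Gauss–Newton method itself, in two ways that they call "good" and "bad" [1]. Their main guarantee, [1, Theorem 3.5], is that the "good" method does not converge to a deflated point. Its counterpart for the "bad" method is [1, Theorem 3.7]. The first theorem has since been invoked in the computation of multiple solutions of elliptic equations [5]. We know of no earlier proofs other than those in [1], which work through the possible behaviours of the whole tail of the iteration.

It is enough to look at a subsequence. To reach a pole, the iterates must step uphill infinitely often, and short uphill steps force the limit to be both stationary and non-stationary. We take from [1] the use of convex level sets and the calculation of the sign of a deflated step. What is new is the restriction to uphill steps, which removes the case analysis and the appeal to convergence theory.

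Section 2 recalls the definitions. Section 3 proves [1, Theorem 3.5] in full, proves a corrected form of [1, Theorem 3.7], and compares the arguments with the original ones. Appendix A shows why the correction is needed.

## 2. Deflation techniques for nonlinear least squares problems

Let $r:\mathbb R^\ell\to\mathbb R^m$ be continuously differentiable with Jacobian $J$, and let $f=\frac12\|r\|^2$. All norms are 2-norms. On the open set where $J$ has full column rank, the Gauss–Newton step $p=-(J^TJ)^{-1}J^Tr$ is continuous, and

$$
\nabla f=-J^TJp,\qquad \langle\nabla f,p\rangle=-\|Jp\|^2. \tag{2.1}
$$

### 2.1. Deflation operators

Let $Y=\{y_1,\dots,y_n\}$ be the set of deflated points. Given $\mu:\mathbb R^\ell\setminus Y\to\mathbb R_{>0}$, set $\mu=+\infty$ on $Y$ and write

$$
\eta=\log\mu,\qquad \beta=1-\langle\nabla\eta,p\rangle,\qquad L_c=\{x:\mu(x)>c\}.
$$

**Definition 2.1** ([1, Definition 3.2]). The function $\mu$ is a *deflation operator* if:

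1. $\eta$ is continuously differentiable outside $Y$.
2. Whenever $y\in Y$ and $p(y)=0$, we have $\liminf_{x\to y}\langle\nabla\eta(x),p(x)\rangle>1$.
3. For all $c$ greater than some $c^*>0$, the set $L_c$ consists of $n$ convex sets, each containing one point of $Y$.

As in the proof of [1, Theorem 3.5], part (3) is understood to say that $L_c$ is open and that the convex sets are its connected components. Part (2) implies that $\beta<0$ near any deflated point where $p$ vanishes. The deflated points themselves need not be stationary.

### 2.2. Gauss–Newton methods

Fix $\epsilon\in[0,1]$, and write $p^k=p(x^k)$, $\beta_k=\beta(x^k)$ and $s^k=x^{k+1}-x^k$.

> **Algorithm 2.1** (The deflated Gauss–Newton methods [1, Algorithms 3.2 and 3.3]). For $k=0,1,2,\dots$
>
> - If $\beta_k\ge1-\epsilon$, take the *undeflated step* $s^k=\alpha_kp^k$, with $\alpha_k$ from a line search on $f$.
> - If $\beta_k<1-\epsilon$, take the *deflated step*. For the "good" method this is $s^k=p^k/\beta_k$. For the "bad" method it is given by (3.3) below.

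The analysis in [1] takes the line search to satisfy the Wolfe conditions (see [1, Theorem 3.4]). We need only the curvature condition, whose standard role is to exclude short steps [6, Section 3.1]: for a fixed $\kappa\in(0,1)$,

$$
\langle\nabla f(x^{k+1}),p^k\rangle\ \ge\ \kappa\,\langle\nabla f(x^k),p^k\rangle. \tag{2.2}
$$

The iterates are *well defined* if none lies in $Y$ and no step involves division by zero. The Jacobian is *uniformly full rank* along them if there is a $\gamma>0$ with $\|J(x^k)v\|\ge\gamma\|v\|$ for all $k$ and $v$. If $x^k\to y$, this bound passes to $J(y)$, so $p$ is defined and continuous at $y$.

## 3. Non-convergence to deflated points

Call an index $k$ *uphill* if $\langle\nabla\eta(x^k),s^k\rangle\ge0$. The following lemma is an application of the usual first order property of quasiconcave functions [2, Section 3.4.3]. It holds for arbitrary sequences.

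**Lemma 3.1.** *If $\mu$ is a deflation operator, then any sequence in $\mathbb R^\ell\setminus Y$ that converges to a point $y\in Y$ has infinitely many uphill indices.*

*Proof.* Fix $c_0>c^*$ and let $U$ be the component of $L_{c_0}$ containing $y$. For $c\ge c_0$, each component of $L_c$ lies in the component of $L_{c_0}$ with the same deflated point. So $U\cap L_c$ is a convex neighbourhood of $y$.

It follows that $\mu(x^k)\to\infty$, and hence that infinitely many $k$ satisfy $x^k,x^{k+1}\in U$ and $\mu(x^{k+1})>\mu(x^k)$. For such $k$, the segment from $x^k$ to $x^{k+1}$ lies in $L_c$ whenever $c_0\le c<\mu(x^k)$. Thus $\eta\ge\eta(x^k)$ on the segment, and differentiating at $x^k$ shows that $k$ is uphill. ∎

### 3.1. The "good" deflated Gauss–Newton method

The next statement is [1, Theorem 3.5] with the Lipschitz hypothesis removed.

**Theorem 3.2.** *Let $r$ be continuously differentiable and let $\mu$ be a deflation operator. Suppose that the iterates $x^k$ of the "good" method are well defined, with $J$ uniformly full rank along them. Then $x^k$ does not converge to a point of $Y$.*

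*Proof.* Suppose that $x^k\to y\in Y$, so that $s^k\to0$ and $p^k\to p(y)$. If $\beta_k<0$, the step is deflated and

$$
\langle\nabla\eta(x^k),s^k\rangle=\frac{1-\beta_k}{\beta_k}<0. \tag{3.1}
$$

Hence $\beta_k\ge0$ at every uphill index. There are infinitely many of these by Lemma 3.1, so Definition 2.1(2) forces $p(y)\ne0$.

On the other hand, an uphill step is either undeflated, and satisfies (2.2), or deflated with $0<\beta_k<1$, and satisfies

$$
\|p^k\|\le\|s^k\|. \tag{3.2}
$$

One of these two inequalities holds infinitely often. In the limit, (2.2) becomes $(1-\kappa)\|J(y)p(y)\|^2\le0$ by (2.1), and (3.2) becomes $\|p(y)\|\le0$. Either way $p(y)=0$, a contradiction. ∎

### 3.2. The "bad" deflated Gauss–Newton method

With every quantity evaluated at $x^k$, put

$$
q=r+Jp,\qquad w=J(J^TJ)^{-1}\nabla\eta,\qquad \omega=\beta^2+\|q\|^2\|w\|^2.
$$

In the notation of [1], $q=Pr$ and $w=J^{+T}\nabla\eta$. These two vectors are orthogonal because $J^Tq=0$. The "bad" deflated step is defined by

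$$
s=\frac{\beta p-\|q\|^2(J^TJ)^{-1}\nabla\eta}{\omega}. \tag{3.3}
$$

To repeat the proof above, we only need substitutes for (3.1) and (3.2).

**Theorem 3.3.** *Under the hypotheses of Theorem 3.2, with the "bad" method in place of the "good" one, $x^k$ does not converge to any $y\in Y$ for which*

$$
\nabla f(y)=0\qquad\text{or}\qquad\lim_{x\to y}\|\nabla\eta(x)\|=\infty. \tag{3.4}
$$

*Proof.* Consider an uphill deflated step. Since $\beta<1$, we have $\nabla\eta=J^Tw\ne0$. As in [1, (3.26)], pairing (3.3) with $\nabla\eta$ gives

$$
0\le\omega\langle\nabla\eta,s\rangle=\beta(1-\beta)-\|q\|^2\|w\|^2=\beta-\omega,
$$

so $\beta\ge\omega>0$. Applying $J$ to (3.3) gives $\beta r+\omega Js=\beta q-\|q\|^2w$. By orthogonality, this vector has squared norm $\|q\|^2\omega\le\omega^2/\|w\|^2$. Therefore

$$
\|r\|\le\frac\beta\omega\|r\|\le\|Js\|+\frac1{\|w\|}\le\|J\|\left(\|s\|+\frac1{\|\nabla\eta\|}\right). \tag{3.5}
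$$

Now suppose that $x^k\to y$. Every uphill index, deflated or not, has $\beta_k\ge0$, so $p(y)\ne0$ as before. Then $\nabla f(y)\ne0$, and (3.4) gives $\|\nabla\eta(x^k)\|\to\infty$. One of (2.2) and (3.5) holds infinitely often. In the limit the first gives $p(y)=0$, and the second gives $r(y)=0$ and hence $p(y)=0$. This is a contradiction. ∎

Condition (3.4) is absent from the statement of [1, Theorem 3.7]. The proof there uses $\|\nabla\eta\|\to\infty$, in the estimate [1, (3.29)] of which (3.5) is a variant, and attributes this limit to part (3) of the definition. Appendix A shows that the limit does not follow, and that the theorem is false if (3.4) is omitted.

The condition is harmless in practice. Its first alternative holds for every deflation operator when the deflated points are local minima of $f$. Its second holds, wherever the deflated points lie, for the operators $\prod_i(\sigma+\|x-y_i\|^{-\theta})$ and $\prod_i\exp(1/\|x-y_i\|)$, where $\sigma\ge0$ and $\theta>0$. For these, $\|\nabla\eta\|$ grows near $y_i$ like $\|x-y_i\|^{-1}$ and $\|x-y_i\|^{-2}$ respectively.

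### 3.3. Comparison of the proofs

The proof of [1, Theorem 3.5] first asserts that the tail of the iteration consists entirely of undeflated steps or entirely of deflated steps. An undeflated tail is handled by the global convergence theorem for the Gauss–Newton method [6, Theorem 10.1], which is where Lipschitz continuity enters. A deflated tail is divided into the cases $p^k\to0$ and $\beta_k\to-\infty$, and a separating hyperplane then gives the contradiction. For the "bad" method, the tail is also divided according to the signs of $\beta$ and $\beta-\omega$.

The initial assertion is justified in [1] by the continuity of $\beta$. However, $\beta$ need not extend continuously to $y$, so continuity alone does not exclude alternation between the two kinds of step.

In the proofs above each uphill step is tested on its own, so alternation causes no difficulty. The global convergence theorem is replaced by a passage to the limit in the single inequality (2.2).

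## 4. Conclusions

Non-convergence to deflated points follows from considering the uphill steps alone. There would have to be infinitely many of them. Their sign shows that the limit is not stationary, while their vanishing length shows that it is. This proves the theorem for the "good" method for all continuously differentiable residuals, and the theorem for the "bad" method under (3.4). As in [1], the rank-deficient case is not addressed.

## Appendix A. Condition (3.4) cannot be omitted

Take $\ell=1$, $r(x)=(1+x,\,2)^T$, $Y=\{0\}$ and any $\epsilon\in[0,1/5]$. The Jacobian $J=(1,0)^T$ is constant and of full rank, $p(x)=-(1+x)$, and $\|q\|^2=4$. At any $x\in(0,1]$ where $\eta'(x)=-1/5$, we have

$$
\beta=\frac{4-x}{5}<1-\epsilon,\qquad\omega=\frac{20-8x+x^2}{25}>0.
$$

So the "bad" method takes the deflated step (3.3), which moves $x$ to

$$
T(x)=x\,\frac{5-3x+x^2}{20-8x+x^2}\in(0,x/2].
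$$

Define $x^0=1$ and $x^{k+1}=T(x^k)$, so that $x^k$ decreases to $0$. It remains to construct a deflation operator with $\eta'(x^k)=-1/5$ for every $k$.

Let $h(t)=1/(5t^2)$ for $t\ge1$. On each interval $[x^{k+1},x^k]$, let $h$ be $1/5$ plus a triangular bump of area one that vanishes at the endpoints. Then $h$ is positive and continuous on $(0,\infty)$. Put

$$
\eta(x)=\int_{|x|}^\infty h(t)\,dt,\qquad\mu=e^\eta.
$$

Part (1) of Definition 2.1 holds because $h$ is continuous. Part (2) is vacuous because $p(0)=-1$. Part (3) holds with $c^*=1$, because $\mu$ decreases strictly from $\infty$ to $1$ as $|x|$ increases. Finally, $\eta'(x^k)=-h(x^k)=-1/5$. Thus the $x^k$ are iterates of the "bad" method that satisfy every hypothesis of [1, Theorem 3.7], and they converge to the deflated point $0$.

The example also shows that Theorem 3.2 needs some requirement on the line search beyond descent. With $\epsilon=1/2$, the same sequence consists of undeflated steps that decrease $f$, but it violates (2.2) for all large $k$.
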